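\documentclass{autart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}_N}
\newtheorem{asm}{Assumption}

\begin{document}

\begin{frontmatter}

\title{Order-Optimal Spike Rates for Emergent Behavior in Heterogeneous Multi-agent Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how often heterogeneous agents must exchange one-bit spikes to follow a contractive blended dynamics with ultimate error $\eps$.
The agents are fully actuated and globally Lipschitz, and they communicate without loss over a fixed, strongly connected, balanced graph.
The existing neuro-spike coupling can require a firing rate of order $\eps^{-2}$.
We combine threshold neurons with linear filters common to all agents and prove that, after a transient, a rate of order $\eps^{-1}$ suffices.
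The rate falls to $\eps^{-1/(q+1)}$ for $C^q$ vector fields and to $\log^2(1/\eps)$ for analytic ones, provided that the derivative bounds are uniform in time.
The coupling needs neither sender identities nor initialization, and it runs with or without a clock.
If the blended dynamics is only dissipative, the same rates make the agents synchronize within $\eps$ and solve it up to a defect $\eps$.
We also prove matching worst-case lower bounds for deterministic protocols.
For $C^q$ agents, no causal protocol has a smaller order of message rate, even with real-valued packets.
For analytic and Gevrey agents, the clocked coupling has the smallest possible order of bit rate.
\end{abstract}

\end{frontmatter}

\section{Introduction}

A network of dissimilar agents can display a behavior that none of its members displays alone, and nervous systems show that identical pulses are enough to organize it.
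Each pulse, however, costs energy and channel time.
Whether spikes are a good medium for an engineered network therefore depends on how many of them a given collective task consumes.

Blended dynamics theory~\cite{kim,lee} supplies a precise version of such a task.
For agents
\begin{equation}\label{eq:mas}
\dot x_i=f_i(t,x_i)+u_i,\qquad x_i,u_i\in\R^n,\quad i\in\mathcal N:=\{1,\dots,N\},
\end{equation}
diffusive coupling with a large gain $k$ brings every state within $O(1/k)$ of a solution of the \emph{blended dynamics}
\begin{equation}\label{eq:blend}
\dot s=\bar f(t,s):=\frac1N\sum_{i\in\mathcal N}f_i(t,s)
\end{equation}
when \eqref{eq:blend} is contractive.
Jang, Song, Lee, and Shim~\cite{jang} recently proved that practical tracking of \eqref{eq:blend} survives when only signed spikes, generated by the integrate-and-fire amplifier of~\cite{petri24}, are exchanged.
Their tuning rules certify an error $\eps$ at a firing rate of order $\eps^{-2}$, and they trace this quadratic penalty to heterogeneity.
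This leaves a basic question open: \emph{how many spikes does emergent behavior actually require, and is anything lost by sending spikes instead of real-valued packets?}

We show that the answer is set by the smoothness of the agents.
If the $r$-th derivatives of the vector fields have size $M_r$, the relevant rate is
\begin{equation}\label{eq:Phi}
\Phi_M(\eps):=\min_{r\in\Z_{\ge0}}\,(r+1)\left(\frac{M_r}{\eps}\right)^{1/(r+1)},\qquad 0<\eps\le1.
\end{equation}
Its order for the standard classes is as follows.
\begin{center}
\begin{tabular}{ll}
\hline
Vector fields & Order of $\Phi_M(\eps)$\\
\hline
Continuous in $t$, Lipschitz in $x$ (covers~\cite{jang}) & $\eps^{-1}$\\
$C^q$ in $(t,x)$ & $\eps^{-1/(q+1)}$\\
Gevrey of index $\sigma$ & $\log^{1+\sigma}(1/\eps)$\\
Analytic & $\log^{2}(1/\eps)$\\
\hline
\end{tabular}
\end{center}
For globally Lipschitz agents on a strongly connected balanced graph with lossless links, we construct a coupling that ultimately fires at rate $O(\Phi_M(\eps))$ and tracks a contractive blended dynamics within $\eps$.
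Under dissipativity alone, the agents synchronize within $\eps$ and their average satisfies \eqref{eq:blend} up to a defect $\eps$, so multistable and oscillatory behaviors are included.
Conversely, every deterministic clocked protocol needs a bit rate of order $\Phi_M(\eps)$ in the worst case.
For finite smoothness, the same bound holds for the message rate of every deterministic causal protocol, even with exact timing and unlimited payloads.
In that case, a single bit per event is as good as a real-valued packet, up to a constant factor.
All constants may depend on the graph.

The construction rests on one high-pass filter $Q$, whose inverse is used both in the neuron and in the synapse.
Applying $Q$ to the closed loop produces a diffusively coupled network in which the vector fields enter only after passing through $Q$.
Along smooth trajectories little of them remains, which reduces the disagreement and the firing rate together.
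Two difficulties arise.
First, the order of $Q$ must in general grow as $\eps\to0$, so the loop needs stability margins that are uniform in the order, on a directed graph and for nonlinear agents.
Second, spike-driven trajectories are not smooth.
We resolve the first by an explicit filter with order-independent $L^1$ bounds, and the second by comparing the network with exact blended trajectories on moving windows.

Several ingredients have precedents.
Neurons that fire when a prediction error reaches a threshold appear in the spike coding networks of~\cite{boerlin} and belong to the spike response models of~\cite{gerstner}.
Linear synaptic decoders are used in~\cite{petri26} to stabilize a single plant.
Integral and higher-order couplings with real-valued messages are known in synchronization and dynamic average consensus~\cite{zhu,liuzza,edcho,slee}, and~\cite{kia} relates inter-event times to tracking error.
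One bit per step suffices for consensus of integrators~\cite{li}, and for practical consensus of nonlinear agents~\cite{ran}; the latter scheme cancels the individual vector fields and so does not produce \eqref{eq:blend}.
Optimizing a filter order against the rate comes from $\Sigma\Delta$ quantization of a given bandlimited signal~\cite{daubechies,gunturk}.
In particular, our filter is a stably invertible, continuous-time counterpart of the uniformly $\ell^1$-bounded filters of G\"unt\"urk~\cite{gunturk}.
Our bit-rate lower bound adapts the packing method of Kolmogorov and Tikhomirov~\cite{kt}.
We are not aware of earlier matching bounds on the communication needed to realize \eqref{eq:blend}.

Section~2 describes the graph, the agents, and the filter.
Section~3 introduces the coupling and proves the upper and lower bounds.
Section~4 shows by example that the quadratic penalty of~\cite{jang} is a property of that architecture and not of its analysis.
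Section~5 concludes.

\textbf{Notation:}
We write $\|\cdot\|$ for the Euclidean norm and the norms it induces on linear and multilinear maps, and $\|s\|_H:=\sqrt{s^\top Hs}$.
Dropping the agent index denotes stacking, as in $x=[x_1;\cdots;x_N]$ and $f(t,x)=[f_1(t,x_1);\cdots;f_N(t,x_N)]$.
The vector of $N$ ones is $\one$.
For a signal $\phi$, we set $[\phi]:=\limsup_{t\to\infty}\|\phi(t)\|$.
In identities between signals, $o(1)$ is a bounded function that tends to zero.
Signals are right-continuous and zero for $t<0$, and a dot denotes the right derivative.
The relation $\asymp$ means equality up to constant factors.

\section{Preliminaries}

\subsection{Communication topology}

Let $\mathcal N_i$ be the set of agents whose messages reach agent~$i$.
The Laplacian acts on stacked vectors by $(\Lap x)_i=\sum_{j\in\mathcal N_i}(x_i-x_j)$.

\begin{asm}\label{asm:graph}
The directed graph has $N\ge2$ nodes and no self-loops, and it is strongly connected and balanced.
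\end{asm}

Let $\Pi$ be the orthogonal projection of $\R^{nN}$ onto the vectors whose $N$ blocks sum to zero.
Then $\Pi\Lap=\Lap\Pi=\Lap$, and there is $\lambda_2>0$ such that $z^\top\Lap z\ge\lambda_2\|z\|^2$ whenever $z=\Pi z$~\cite{olfati}.

\subsection{Classes of agents}

\begin{asm}\label{asm:lip}
Each $f_i:[0,\infty)\times\R^n\to\R^n$ is continuous and $L_f$-Lipschitz in its second argument, with $\|f_i(t,0)\|\le m_0$ for all $t$.
\end{asm}

\begin{asm}\label{asm:diss}
The blended dynamics is dissipative: for some $H\succ0$, $\lambda_c>0$, and $m_1\ge0$,
\begin{equation*}
s^\top H\bar f(t,s)\le-\lambda_c\|s\|_H^2+m_1\|s\|_H\quad\text{for all }t,s.
\end{equation*}
\end{asm}

We call \eqref{eq:blend} \emph{contractive} if
\begin{equation}\label{eq:contr}
(s-s')^\top H\bigl(\bar f(t,s)-\bar f(t,s')\bigr)\le-\lambda_c\|s-s'\|_H^2\quad\text{for all }t,s,s'.
\end{equation}
This is the integrated form of the condition in~\cite{jang}.
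It implies Assumption~\ref{asm:diss} with $m_1=\|H\|^{1/2}m_0$.

A \emph{smoothness profile} is a sequence $M$ with $M_0=1$ and
\begin{equation*}
M_r=r!\,\nu_1\cdots\nu_r,\qquad 1\le\nu_1\le\nu_2\le\cdots\le\infty.
\end{equation*}

\begin{asm}\label{asm:smooth}
For every $\rho>0$ there is $K_\rho\ge1$ such that, for each $r\ge1$ with $M_r<\infty$, every $f_i$ is $C^r$ in $(t,x)$ and
\begin{equation*}
\|D^rf_i(t,x)\|\le K_\rho^rM_r,\qquad t\ge0,\quad\|x\|\le\rho.
\end{equation*}
\end{asm}

The \emph{$C^q$ profile} has $\nu_j=1$ for $j\le q$ and $\nu_j=\infty$ for $j>q$, and gives $\Phi_M(\eps)\asymp\eps^{-1/(q+1)}$.
For $q=0$, Assumption~\ref{asm:smooth} is void.
The \emph{Gevrey profile} is $M_r=(r!)^\sigma$ with $\sigma\ge1$, and $\sigma=1$ is the \emph{analytic profile}.
Since $(r!)^{1/(r+1)}\asymp r+1$, it gives $\Phi_M(\eps)\asymp\min_{m\ge1}m^{1+\sigma}\eps^{-1/m}\asymp\log^{1+\sigma}(1/\eps)$ as $\eps\to0$.

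Unless stated otherwise, a \emph{constant} depends only on $n$, the graph, and $L_f,m_0,m_1,H,\lambda_c,(K_\rho)_{\rho>0}$.
In particular, it does not depend on the initial conditions or on the design parameters $r,k,\Delta,h$ introduced below.
The letter $C$ denotes constants that may change between occurrences.

\subsection{A filter with order-independent bounds}

Put $p:=\frac{d}{dt}+1$.
A proper rational function $G(p)$ with poles in $\operatorname{Re}p\le0$ defines an exponentially stable filter.
Its kernel $\kappa_G$ is $e^{-t}$ times the inverse Laplace transform of $G$.
We write $G\phi$ for the convolution of $\kappa_G$ with $\phi$, and $\|G\|_1$ for the total mass of $|\kappa_G|$, including any Dirac part.
Thus $[G\phi]\le\|G\|_1[\phi]$ for bounded $\phi$.

For $r\in\Z_{\ge0}$ and $\mu>0$, define
\begin{equation}\label{eq:Q}
a:=\frac{\mu}{r+1},\qquad
Q(p):=\left(\frac{p}{p+\mu}\right)^{2}\left(\frac{p}{p+a}\right)^{r},\qquad
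P(p):=p\,(1-Q(p)).
\end{equation}
The $r$ slow factors attenuate smooth signals.
The two fast factors suppress the frequencies at which the phase of the slow ones turns rapidly, and this makes the following bounds uniform in $r$.

\begin{lem}\label{lem:filter}
There is an absolute constant $C_0$ such that, for all $r$ and $\mu$,
\begin{equation*}
\|Q\|_1\le C_0,\qquad \|P\|_1\le C_0\mu,\qquad
\int_1^\infty|\kappa_Q(t)|\,dt\le 9\,r!\left(\frac6a\right)^{r}.
\end{equation*}
\end{lem}

\begin{pf}
Write $Q=\prod_{j=1}^{r+2}p/(p+a_j)$.
For the first two bounds we drop the factor $e^{-t}$ from the kernels, which can only increase their mass, and rescale time so that $\mu=1$.
Then $0<a_j\le1$ and $A:=\sum_ja_j\le3$.
Let $G$ be either $Q-1$ or $P-A$.
Both are strictly proper, with poles in $[-1,0)$.

For $|p|=2$ we have $|Q|\le\prod_j(1-a_j/2)^{-1}\le\prod_j2^{a_j}\le8$, and hence $|G|\le21$.
The maximum principle, applied to $pG(p)$ outside this circle, gives $|G(p)|\le42/|p|$ for $|p|\ge2$.
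Cauchy's estimate on a disc of radius $|p|/2$ then gives $|G'(p)|\le168/|p|^2$ for $|p|\ge4$.

For $p=\mathrm i\omega$ with real $\omega\neq0$,
\begin{equation*}
|Q|\le\min(1,\omega^2),\qquad
\left|\frac{Q'}{Q}\right|=\left|\sum_j\frac{a_j}{p(p+a_j)}\right|\le\frac3{\omega^2},
\end{equation*}
so $|Q'|\le3$.
Therefore $G$ and $G'$ are bounded by absolute constants for $|\omega|\le4$.
Combining the two ranges, their $L^2$ norms on the imaginary axis are bounded by absolute constants.
By Plancherel's theorem, so is $\int_0^\infty(1+t^2)\gamma(t)^2dt$, where $\gamma$ is the inverse Laplace transform of $G$.
The Cauchy--Schwarz inequality now bounds $\int_0^\infty|\gamma|$, proving the first two claims.

Return to general $\mu$.
The $j$-th factor of $Q$ has kernel $\delta(t)-a_je^{-(1+a_j)t}$ with $a_j\ge a$, so its mass with the weight $e^{at/2}$ is at most $3$.
Weighted mass is submultiplicative under convolution.
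Hence $\int_1^\infty|\kappa_Q|\le3^{r+2}e^{-a/2}\le3^{r+2}r!\,(2/a)^r$.
\hfill$\square$
\end{pf}

\section{Emergent behavior at the optimal spike rate}

\subsection{Spike-based coupling}

The design parameters are an order $r\in\Z_{\ge0}$, a gain $k>0$, a threshold $\Delta>0$, and a clock period $h\ge0$, where $h=0$ means that there is no clock.
We use \eqref{eq:Q} with $\mu:=k\lambda_2/(2C_0)$, so that
\begin{equation}\label{eq:Psmall}
\|P\|_1\le k\lambda_2/2.
\end{equation}

Agent~$i$ broadcasts on $n$ \emph{channels}, one for each state component.
Its spike train $y_i$ has an impulse of weight $\pm\Delta$ in the corresponding component for each spike of sign $\pm$.
The membrane potential $v_i\in\R^n$ and the input are
\begin{align}
v_i&=x_i-\hat x_i,\qquad \hat x_i=\frac{1}{pQ(p)}\,y_i,\label{eq:enc}\\
u_i&=\frac{k}{pQ(p)^2}\sum_{j\in\mathcal N_i}(y_j-y_i)(\cdot-h).\label{eq:syn}
\end{align}
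Both $1/(pQ)$ and $1/(pQ^2)$ are polynomials in $1/p$ with lowest term $1/p$.
We realize them as chains of $r+3$ and $2r+5$ leaky integrators $1/p$ with linear readouts.
The initial states of the chains are arbitrary, so \eqref{eq:enc} and \eqref{eq:syn} hold up to free responses, which are polynomials multiplied by $e^{-t}$.

A channel fires a spike of sign $\ell\in\{+1,-1\}$ when $\ell$ times its component of $v_i$ is at least $\Delta$.
By \eqref{eq:enc}, the spike subtracts $\ell\Delta$ from that component.
The test is repeated until the component lies in $(-\Delta,\Delta)$.
It is carried out at all times if $h=0$, and at the ticks $t\in h\Z_{\ge0}$ if $h>0$.

The coupling never evaluates $f_i$.
Received spikes are simply added, so their senders need not be identified.
The inputs contain no impulses, and $x$ is continuous.

\begin{rem}
For $h>0$, a spike enters \eqref{eq:syn} one tick after it is fired, so unknown transmission delays shorter than $h$ have no effect.
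The sender delays its own term as well.
The inputs therefore still sum to zero up to a free response, and the delay-induced slowdown found in~\cite{jeong} does not occur.
\end{rem}

\begin{prop}\label{prop:zeno}
Under Assumption~\ref{asm:lip}, the closed loop has a unique solution on $[0,\infty)$ from every initial state, with finitely many spikes in each bounded interval.
\end{prop}

\begin{pf}
Between jumps, the closed loop is a globally Lipschitz differential equation.
This settles the case $h>0$, since each tick produces finitely many spikes.

Let $h=0$.
After finitely many spikes at $t=0$, all components of $v$ stay in $[-\Delta,\Delta]$.
Only the first integrators of the two chains jump, and their stacked states obey $p\eta=y$ and $p\zeta=-\Lap y$.
Let $\xi$ collect $x$ and all the other integrator states.
The combination $\zeta+\Lap\eta$ does not jump and decays exponentially, while $\eta+v$ is a linear function of $\xi$ by \eqref{eq:enc}.
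Hence $\xi$ is continuous and $\|\dot\xi\|$ is bounded by an affine function of $\|\xi\|$.
All states, and $\dot v$, are thus bounded on bounded intervals, regardless of the number of spikes.
A component of $v$ that fires at $t>0$ is reset to zero and must travel a distance $\Delta$ before firing again.
So spikes cannot accumulate, and the solution extends to $[0,\infty)$.
\hfill$\square$
\end{pf}

\subsection{Filtered dynamics}

Define
\begin{gather*}
\bar x:=\frac1N\sum_ix_i,\qquad z:=\Pi x=x-\one\otimes\bar x,\qquad d:=\dot{\bar x}-\bar f(t,\bar x),\\
g(t):=f(t,x(t))+x(t),\qquad w(t):=z(t)-z(t-h)+v(t-h).
\end{gather*}
Here $z$ is the disagreement, $d$ is the defect of the average as a solution of \eqref{eq:blend}, and $w$ collects the errors due to encoding and delay.

\begin{lem}\label{lem:filtered}
Under Assumptions~\ref{asm:graph} and~\ref{asm:lip}, every solution satisfies
\begin{align}
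\|d\|&\le L_f\|z\|+o(1),\label{eq:d}\\
\dot z&=-z-k\Lap z+k\Lap w+Pz+\Pi Qg+o(1),\label{eq:z}\\
\dot v&=-v-k\Lap z+k\Lap w+Pv+Qg+o(1),\label{eq:v}
\end{align}
and, for $t\ge h$,
\begin{equation}\label{eq:vw}
\|v(t)\|\le\sqrt{nN}\Delta+\int_{t-h}^t\|\dot v\|,\qquad
\|w(t)\|\le\|v(t-h)\|+\int_{t-h}^t\|\dot z\|.
\end{equation}
\end{lem}

\begin{pf}
Since the graph is balanced, $\sum_iu_i=o(1)$.
Averaging \eqref{eq:mas} gives \eqref{eq:d}.

Applying $Q$ to \eqref{eq:syn}, and using \eqref{eq:enc} and $\Lap x=\Lap z$, we obtain
\begin{equation*}
Qu=-k\Lap\hat x(\cdot-h)+o(1)=-k\Lap(z-w)+o(1).
\end{equation*}
The filter $1-Q$ is strictly proper, and integration by parts gives $(1-Q)(\dot x+x)=Px+o(1)$.
Applying $Q$ to $\dot x+x=g+u$ therefore yields
\begin{equation}\label{eq:x}
\dot x+x=Px+Qg-k\Lap(z-w)+o(1).
\end{equation}
Its projection by $\Pi$ is \eqref{eq:z}.
Next, the identity $p\cdot\frac1{pQ}=1+P\cdot\frac1{pQ}$ shows that $p\hat x=y+P\hat x+o(1)$ on $(0,\infty)$ in the sense of distributions.
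The impulses $y$ account for the jumps of $\hat x$, so its right derivative satisfies $\dot{\hat x}+\hat x=P\hat x+o(1)$.
Subtracting this from \eqref{eq:x} gives \eqref{eq:v}.

Finally, the most recent firing test took place in $[t-h,t]$ and left every component of $v$ in $(-\Delta,\Delta)$, and $v$ has not jumped since.
This proves the first inequality in \eqref{eq:vw}.
The second follows from the definition of $w$.
\hfill$\square$
\end{pf}

The vector fields enter \eqref{eq:z} and \eqref{eq:v} only through $Qg$.
The next lemma shows that this signal controls the quantity
\begin{equation*}
S:=[z]+\frac{[\dot z]+[\dot v]}{k},
\end{equation*}
which measures both the disagreement and the speed of the membrane potentials.

\begin{lem}\label{lem:gain}
Under Assumptions~\ref{asm:graph}--\ref{asm:diss}, there are constants $k_0\ge1$ and $\vartheta_0>0$ with the following property.
If $k\ge k_0$, $hk\le\vartheta_0$, and $\Delta\le1$, then $x,v,\dot z,\dot v$ are bounded, and
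\begin{equation}\label{eq:gain}
[x]+[g]\le C,\qquad S\le C\left(\Delta+\frac{[Qg]}{k}\right).
\end{equation}
\end{lem}

\begin{pf}
Suppose first that these signals are bounded.
From \eqref{eq:z}, \eqref{eq:Psmall}, and $z^\top\Lap z\ge\lambda_2\|z\|^2$,
\begin{equation*}
k\lambda_2[z]\le\tfrac12k\lambda_2[z]+k\|\Lap\|[w]+[Qg].
\end{equation*}
Substituting the resulting bound on $[z]$ into the right-hand sides of \eqref{eq:z} and \eqref{eq:v}, we find a constant $C_1$ such that, for $k\ge1$,
\begin{equation*}
S\le C_1\bigl([v]+[w]+[Qg]/k\bigr).
\end{equation*}
By \eqref{eq:vw}, $[v]+[w]\le2\sqrt{nN}\Delta+2hkS$.
With $\vartheta_0:=1/(4C_1)$, the second bound in \eqref{eq:gain} follows.

Assumption~\ref{asm:diss} gives $\frac{d}{dt}\|\bar x\|_H\le-\lambda_c\|\bar x\|_H+m_1+\|d\|_H$ wherever $\bar x\ne0$.
With \eqref{eq:d}, this implies $[\bar x]\le C(1+[z])$, and hence $[x]+[g]\le C(1+S)$.
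Since $[Qg]\le C_0[g]$, we obtain $S\le C+C(1+S)/k$.
For a sufficiently large constant $k_0$ this gives $S\le C$, and the first bound follows.

To prove boundedness, repeat the argument with $[\phi]$ replaced by $\sup_{0\le t\le T}\|\phi(t)\|$.
These suprema are finite by Proposition~\ref{prop:zeno}.
Each inequality keeps its coefficients and acquires an additive term, which comes from the initial values, the $o(1)$ terms, and the interval $[0,h]$.
These terms depend on the solution but not on $T$.
The same two absorptions thus give bounds that are independent of $T$.
\hfill$\square$
\end{pf}

\subsection{Convergence to blended dynamics}

It remains to show that $Qg$ is small.
We first bound the derivatives that $g$ would have on an exact blended trajectory, using the classical method of majorants.
Fix $r$ with $M_r<\infty$, and set $\theta:=(M_r/r!)^{1/r}\ge1$, with $\theta:=1$ if $r=0$.

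\begin{lem}\label{lem:major}
Under Assumptions~\ref{asm:lip} and~\ref{asm:smooth}, let $s$ solve \eqref{eq:blend} with $\|s\|\le\rho$ on an interval.
Then $\gamma(t):=f(t,\one\otimes s(t))+\one\otimes s(t)$ is $C^r$ there, and
\begin{equation*}
\|\gamma^{(j)}\|\le C\,j!\,(C\theta)^j,\qquad 0\le j\le r,
\end{equation*}
where $C$ may also depend on $\rho$.
\end{lem}

\begin{pf}
As $(\nu_j)$ is nondecreasing, $M_j\le j!\,\theta^j$ for $j\le r$.
Put $B:=1+m_0+L_f\rho$, $K:=K_\rho\theta$, and $F:=[1;\bar f]$, so that $\frac{d}{dt}[t;s]=F(t,s)$.
For $0\le j\le r$, the $j$-th derivatives of $F$ and of each $f_i$ at $(t,s(t))$ have norm at most $Bj!K^j$.
This is the $j$-th derivative at $Y=0$ of $B/(1-KY)$.
The scalar problem $\dot Y=B/(1-KY)$, $Y(0)=0$, has $\dot Y(t)=B(1-2BKt)^{-1/2}$, and so $Y^{(j+1)}(0)\le Bj!(2BK)^j$.
The coefficients in Fa\`a di Bruno's formula are nonnegative.
By induction on $j\le r$, the $j$-th time derivatives of $F(t,s(t))$ and $f_i(t,s(t))$ therefore have norm at most $Y^{(j+1)}(0)$.
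This bounds both terms of $\gamma$.
\hfill$\square$
\end{pf}

\begin{lem}\label{lem:Qg}
Under Assumptions~\ref{asm:graph}--\ref{asm:smooth} and the conditions of Lemma~\ref{lem:gain},
\begin{equation}\label{eq:Qg}
[Qg]\le C[z]+CM_r\left(\frac{C(r+1)}{k}\right)^{r}.
\end{equation}
\end{lem}

\begin{pf}
Fix $t\ge3$, and let $s_t$ be the solution of \eqref{eq:blend} on $I_t:=[t-2,t]$ with terminal value $s_t(t)=\bar x(t)$.
Gronwall's inequality, applied backward in time, gives
\begin{equation}\label{eq:back}
\sup_{I_t}\|s_t\|\le(\|\bar x(t)\|+2m_0)e^{2L_f},\qquad
\sup_{I_t}\|\bar x-s_t\|\le2e^{2L_f}\sup_{I_t}\|d\|.
\end{equation}
By \eqref{eq:gain}, Lemma~\ref{lem:major} applies to $s_t$ with a constant $\rho$ for all large $t$.
Let $\gamma$ be the corresponding function on $I_t$.

Let $\chi$ be the indicator of $[t-2,\infty)$ convolved with $r+1$ copies of the uniform probability density on $[0,1/(r+1)]$.
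Then $\chi$ is $C^r$, takes values in $[0,1]$, vanishes up to time $t-2$, and equals $1$ from time $t-1$ on.
The derivative of each density has mass $2(r+1)$, so $|\chi^{(j)}|\le(2r+2)^j$ for $j\le r$.
On $[0,t]$, write
\begin{equation*}
g=\chi\gamma+\chi(g-\gamma)+(1-\chi)g,
\end{equation*}
where the first two terms are zero before $t-2$.
We estimate the contribution of each term to $(Qg)(t)$.

The first term is $C^r$ and vanishes near time zero, so the factor $p^r$ of $Q$ can be applied to it as a differential operator.
The remaining factor $\bigl(p/(p+\mu)\bigr)^2(p+a)^{-r}$ has mass at most $4a^{-r}$.
By Leibniz's rule, Lemma~\ref{lem:major}, and $j!\le(r+1)^j$ for $j\le r$,
\begin{equation*}
\|p^r(\chi\gamma)\|\le C\bigl(1+2(r+1)+C(r+1)\theta\bigr)^r\le C^{r+1}M_r.
\end{equation*}
The last step uses $(r+1)^r\le e^rr!$ and $r!\,\theta^r=M_r$.
The first contribution is thus at most $C^{r+1}M_ra^{-r}$.

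The second contribution is at most
\begin{equation*}
C_0(L_f+1)\sup_{I_t}\bigl(\|z\|+\sqrt N\|\bar x-s_t\|\bigr).
\end{equation*}
By \eqref{eq:back} and \eqref{eq:d}, its upper limit as $t\to\infty$ is at most $C[z]$.

The third term vanishes on $[t-1,t]$, so its contribution is at most $\int_1^t|\kappa_Q(\tau)|\,\|g(t-\tau)\|\,d\tau$.
Since $g$ is bounded, the upper limit is at most $[g]\int_1^\infty|\kappa_Q|$.
By Lemma~\ref{lem:filter}, \eqref{eq:gain}, and $r!\le M_r$, this is at most $C^{r+1}M_ra^{-r}$.

Adding the three bounds and using $1/a=2C_0(r+1)/(k\lambda_2)$ proves \eqref{eq:Qg}.
\hfill$\square$
\end{pf}

We can now bound the error and the firing rate together.

\begin{thm}\label{thm:upper}
Under Assumptions~\ref{asm:graph}--\ref{asm:smooth}, there are constants $k^\star,\beta\ge1$ and $\vartheta>0$ with the following property.
Let $r\ge0$ satisfy $M_r<\infty$, and let
\begin{equation}\label{eq:tune}
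0<\Delta\le1,\qquad k\ge k^\star(r+1)\left(\frac{M_r}{\Delta}\right)^{1/(r+1)},\qquad 0\le h\le\frac{\vartheta}{k}.
\end{equation}
Then, from every initial state of the agents and the filters, the network \eqref{eq:mas}, \eqref{eq:enc}, \eqref{eq:syn} satisfies the following.
\begin{enumerate}
\item[(i)] For all $i\in\mathcal N$,
\begin{equation*}
[x_i-\bar x]\le\beta\Delta,\qquad [\dot{\bar x}-\bar f(t,\bar x)]\le\beta\Delta,\qquad [u_i]\le\beta(1+k\Delta).
\end{equation*}
\item[(ii)] If the blended dynamics is contractive, then $[x_i-s]\le\beta\Delta$ for all $i\in\mathcal N$ and every solution $s$ of \eqref{eq:blend}.
\item[(iii)] After a finite time, consecutive spikes on each channel are at least $\vartheta/k$ apart if $h=0$, and each channel fires at most once per tick if $h>0$.
\end{enumerate}
\end{thm}

\begin{pf}
Condition \eqref{eq:tune} implies $k\ge k^\star$.
Take $k^\star\ge k_0$ and $\vartheta\le\vartheta_0$.
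Lemmas~\ref{lem:gain} and~\ref{lem:Qg} provide a constant $C_2\ge1$, independent of these choices, such that
\begin{equation*}
S\le C_2\left(\Delta+\frac Sk+\frac{M_r\,(C_2(r+1))^r}{k^{r+1}}\right).
\end{equation*}
Set $k^\star:=\max(k_0,2C_2)$.
By \eqref{eq:tune}, the last fraction is at most $\Delta$.
Hence $S\le4C_2\Delta$.

The first two bounds in (i) follow from $[z]\le S$ and \eqref{eq:d}.
The third follows from $u=\dot z+\one\otimes\dot{\bar x}-f(t,x)$, $[\dot z]\le kS$, and \eqref{eq:gain}.

Under \eqref{eq:contr}, we have $\frac{d}{dt}\|\bar x-s\|_H\le-\lambda_c\|\bar x-s\|_H+\|d\|_H$ wherever $\bar x\ne s$.
Thus $[\bar x-s]\le C[d]\le C\Delta$, which proves (ii).

For (iii), set $\vartheta:=\min(\vartheta_0,1/(8C_2))$.
After a finite time, $\|\dot v\|\le8C_2k\Delta\le k\Delta/\vartheta$.
If $h=0$, a component of $v$ that has been reset to zero then needs a time of at least $\vartheta/k$ to reach $\pm\Delta$.
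If $h>0$, it starts each period in $(-\Delta,\Delta)$ and ends it in $(-2\Delta,2\Delta)$, so at most one spike is fired at the next tick.
\hfill$\square$
\end{pf}

Without contraction, (i) and Gronwall's inequality show that, on every sufficiently late window of length $T$, all agents stay within $2\beta\Delta(1+Te^{L_fT})$ of one exact solution of \eqref{eq:blend}.

\begin{rem}
Theorem~\ref{thm:upper} concerns ultimate behavior.
The transient is not bounded uniformly in the parameters and may contain bursts of spikes.
Moreover, the filters have large gains at low frequency, and the proof uses the fact that they are identical across agents.
We make no claim about mismatched filters or persistent spike loss.
\end{rem}

\subsection{Optimal accuracy--communication trade-off}

We now compare the coupling with arbitrary alternatives.
A \emph{protocol} is a deterministic rule by which each agent computes its input and its messages.
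The rule may use the time, the graph, the agent's own vector field and past, and the messages it has received so far, together with their senders and arrival times.
Memory and computation are unlimited.
The initial states are fixed, and the rule is assumed to generate a unique trajectory on $[0,\infty)$.
The protocol is \emph{causal} if, up to time $t$, agent~$i$ uses $f_i(\tau,\cdot)$ only for $\tau\le t$.

Let $e_1$ be the first basis vector of $\R^n$, and let $\mathcal T_M$ be the family of networks
\begin{equation}\label{eq:test}
f_1(t,x)=-x+\phi(t)e_1,\qquad f_i(t,x)=-x\quad(i\ge2),
\end{equation}
where $\phi$ is smooth and $|\phi^{(j)}|\le M_j$ for all $j\ge0$.
These networks have contractive blended dynamics.
They satisfy Assumptions~\ref{asm:lip}--\ref{asm:smooth} with $L_f=m_0=m_1=\lambda_c=1$, $H=I$, and $K_\rho=2$.
Let $J(T)$ count the messages received by agent~$2$ during $[0,T]$.
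For $R>0$, a protocol \emph{attains} $(\eps,R)$ if every network in $\mathcal T_M$ satisfies $[x_2-s]\le\eps$ for the solutions $s$ of \eqref{eq:blend}, and $\limsup_{T\to\infty}J(T)/T\le R$.
No uniformity of the transient over $\mathcal T_M$ is required.

\begin{thm}\label{thm:lower}
There are $c,\eps_0>0$, depending only on $n$ and $N$, such that the following holds for every profile $M$ and every protocol that attains $(\eps,R)$ with $0<\eps\le\eps_0$.
\begin{enumerate}
\item[(i)] If the messages are signed spikes on $n$ channels per agent and are delivered at multiples of some $h>0$, then
\begin{equation}\label{eq:lower}
R\,\log\left(e+\frac1{Rh}\right)\ge c\,\Phi_M(\eps).
\end{equation}
The protocol need not be causal.
\item[(ii)] If $M$ is the $C^q$ profile and the protocol is causal, then $R\ge c_q\,\eps^{-1/(q+1)}$, where $c_q>0$ depends only on $q$ and $N$.
The messages may have arbitrary contents and arbitrary real arrival times.
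\end{enumerate}
\end{thm}

\begin{pf}
Suppose that a smooth function $\psi$ satisfies
\begin{equation}\label{eq:psi}
2N|\psi|\le1,\qquad 2N|\psi^{(j)}|\le M_{j-1}\quad(j\ge1).
\end{equation}
Since $M$ is nondecreasing, $\phi:=N(\dot\psi+\psi)$ defines a member of $\mathcal T_M$, and $s=\psi e_1$ solves its blended dynamics.
The vector field $f_2$ is the same throughout $\mathcal T_M$.
Hence the trajectory of $x_2$ up to time $T$ is determined by the record of the messages that agent~$2$ has received by then.

(i) Let $m=r+1$, where $r$ attains the minimum in \eqref{eq:Phi}.
Put $\Phi:=\Phi_M(\eps)$, $\Omega:=\Phi/m$, and $B_j:=M_{j-1}/\eps$.
Then $B_j\ge(\Phi/j)^j$ for all $j\ge1$, and $B_m=\Omega^m$.
Consequently,
\begin{equation*}
\frac{B_{m+1}}{B_m}\ge\Omega\left(\frac m{m+1}\right)^{m+1}\ge\frac\Omega4,\qquad
\frac{B_m}{B_{m-1}}\le\Omega\left(\frac{m-1}m\right)^{m-1}\le\frac\Omega2,
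\end{equation*}
where the second chain applies when $m\ge2$.
We have $B_{j+1}=j\nu_jB_j$, and the factors $j\nu_j$ are nondecreasing.
So $B_j\ge\Omega^m(\Omega/4)^{j-m}$ for $j\ge m$, and $B_j\ge\Omega^m(2/\Omega)^{m-j}$ for $j\le m$.
In both cases,
\begin{equation}\label{eq:line}
M_{j-1}\ge2^m\eps\,(\Omega/4)^j,\qquad j\ge1.
\end{equation}
Also $1/\eps\le\Omega^m/(m-1)!\le\Omega e^\Omega$, so $\Omega\ge40N$ if $\eps_0$ is small enough.

Set $\omega:=\Omega/(80\pi N)$ and $\varphi(t):=(\sin\pi t/(\pi t))^2$.
For a sequence $b$ with entries $b_l\in\{0,\dots,2^m-1\}$, define
\begin{equation}\label{eq:family}
\psi_b(t):=5\eps\sum_{l\ge0}b_l\,\varphi(\omega t-l).
\end{equation}
Then $\psi_b(l/\omega)=5\eps b_l$.
Since $\sum_{l\in\Z}\varphi(t-l)=1$, we also have $0\le\psi_b\le5\eps2^m$ on $\R$.
Bernstein's inequality~\cite{boas} states that an entire function of exponential type $\tau$ that is bounded by $A$ on $\R$ has its derivative bounded by $\tau A$ on $\R$.
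Applying it repeatedly to the partial sums and passing to the limit gives
\begin{equation*}
|\psi_b^{(j)}|\le5\eps2^m(2\pi\omega)^j=5\eps2^m\left(\frac{\Omega}{40N}\right)^j.
\end{equation*}
With \eqref{eq:line}, this proves \eqref{eq:psi} for $j\ge1$.
The case $j=1$ of \eqref{eq:line} also gives $2N|\psi_b|\le40N/\Omega\le1$.
Thus every $b$ defines a member of $\mathcal T_M$.

For an integer $T_0\ge1$, let $\Sigma_{T_0}$ be the set of $b$ such that $\|x_2(t)-\psi_b(t)e_1\|\le2\eps$ and $J(t)\le2Rt$ for all $t\ge T_0$.
By hypothesis, these countably many sets cover all sequences.
For $b\in\Sigma_{T_0}$ and $T\ge T_0$, the record of agent~$2$ on $[0,T]$ is a time-ordered list of at most $J_T:=\lfloor2RT\rfloor$ spikes.
Each occurs at one of $U_T:=\lfloor T/h\rfloor+1$ ticks and has one of at most $2nN$ labels, specifying its sender, channel, and sign.
The number of such records is at most
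\begin{equation*}
(2nN)^{J_T}\binom{J_T+U_T}{J_T}\le e^{\Lambda T+o(T)},\qquad
\Lambda:=2R\log\left(2enN\Bigl(1+\frac1{2Rh}\Bigr)\right).
\end{equation*}
The levels $5\eps b_l$ are more than $4\eps$ apart.
Within $\Sigma_{T_0}$, the record therefore determines every $b_l$ with $T_0\le l/\omega\le T$.
Under the uniform product measure on sequences, $\Sigma_{T_0}$ thus has outer measure at most $e^{(\Lambda-\omega m\log2)T+o(T)}$.
If $\Lambda<\omega m\log2$, letting $T\to\infty$ shows that every $\Sigma_{T_0}$ is null, which is impossible.
Hence $\Lambda\ge\omega m\log2=\Phi\log2/(80\pi N)$, and \eqref{eq:lower} follows.

(ii) Use \eqref{eq:family} with $b_l\in\{0,1\}$ and $\omega:=c_q\eps^{-1/(q+1)}$.
This time let $\varphi:\R\to[0,1]$ be a fixed smooth function with compact support in $(0,1)$ and $\varphi(1/2)=1$.
For $1\le j\le q+1$, we have $|\psi_b^{(j)}|\le5c_q^j\sup|\varphi^{(j)}|$, while $M_{j-1}=\infty$ for larger $j$.
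So \eqref{eq:psi} holds if $c_q$ is small enough and $\eps_0\le1/(10N)$.

We choose $b$ recursively.
By causality, $b_0,\dots,b_{l-1}$ determine the entire history up to time $l/\omega$.
If some value of $b_l$ makes agent~$2$ receive a message during $(l/\omega,(l+1)/\omega]$, we take that value.
Otherwise, $x_2((l+\frac12)/\omega)$ is the same for both values, and we take one for which its distance from $\psi_be_1$ at that time is at least $5\eps/2$.
For the resulting network, $[x_2-s]\le\eps$ permits the second alternative only finitely often.
All but finitely many of the intervals thus contain a message, and $R\ge\omega$.
\hfill$\square$
\end{pf}

Some limit on timing is unavoidable in (i), because a single exact spike time could encode the whole function $\phi$.
The two theorems combine as follows.

\begin{cor}\label{cor:main}
Fix a graph satisfying Assumption~\ref{asm:graph} and a profile $M$.
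Consider a class of networks with contractive blended dynamics that contains $\mathcal T_M$ and satisfies Assumptions~\ref{asm:lip}--\ref{asm:smooth} with common constants.
Require $[x_i-s]\le\eps$ for every agent and every network in the class.
As $\eps\to0$:
\begin{enumerate}
\item[(i)] The coupling \eqref{eq:enc}--\eqref{eq:syn}, with or without a clock, meets the requirement at an ultimate firing rate $O(\Phi_M(\eps))$ per channel, with an ultimate bound on the inputs that is independent of $\eps$.
\item[(ii)] Among clocked protocols that ultimately use at most one spike per channel and tick, the infimum of the admissible clock rates $1/h$ is of order $\Phi_M(\eps)$.
\item[(iii)] For the $C^q$ profile, the infimum of the worst-case message rate over all causal protocols is of order $\eps^{-1/(q+1)}$.
\end{enumerate}
\end{cor}

\begin{pf}
In Theorem~\ref{thm:upper}, take $\Delta=\eps/\beta$, let $r$ attain the minimum defining $\Phi_M(\Delta)$, and set $k=k^\star\Phi_M(\Delta)$ and $h\in\{0,\vartheta/k\}$.
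By \eqref{eq:Phi}, $\Phi_M(\Delta)\le\beta\Phi_M(\eps)$ and $\Phi_M(\Delta)\le1/\Delta$.
The ultimate firing rate is therefore at most $k/\vartheta=O(\Phi_M(\eps))$, and $k\Delta\le k^\star$.
This proves (i) and the upper bounds in (ii) and (iii).
The lower bound in (ii) is \eqref{eq:lower} with $R=nN/h$, and the one in (iii) is Theorem~\ref{thm:lower}(ii).
\hfill$\square$
\end{pf}

Inequality \eqref{eq:lower} also shows that, at any clock rate $O(\Phi_M(\eps))$, leaving ticks silent cannot lower the order of the worst-case spike rate.
For the analytic and Gevrey profiles, a much faster clock might save the logarithmic factor in \eqref{eq:lower}, and we do not claim that the spike count is optimal in that regime.

\section{An illustrative example}

We take the directed ring $1\to2\to\cdots\to5\to1$ and the reference values $(c_1,\dots,c_5)=(2,2,11,1,2)$ from~\cite{jang}, and let the agents compute the mean by setting $f_i(x_i)=c_i-x_i$.
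The blended dynamics is $\dot s=3.6-s$.

In the coupling of~\cite{jang}, agent~$i$ integrates the positive and negative parts of $x_i$ separately.
Whenever one of the integrals reaches a threshold $\Delta'$, it is reset and an impulse of weight $\pm\alpha$ is added to a train $y_i'$.
The input is $u_i=-k'x_i+y'_{i-1}$, where $k'=\alpha/\Delta'$ and indices are cyclic.
No tuning of this coupling avoids the quadratic penalty.

\begin{prop}\label{prop:quad}
Let $\alpha,\Delta'>0$ and $0<\eps\le0.4$.
If a solution of this network satisfies $[x_i-3.6]\le\eps$ for all $i$, then every agent has an asymptotic firing rate of at least $5\eps^{-2}$.
\end{prop}

\begin{pf}
Eventually $x_i\ge3$, so each agent fires only positive spikes, at a rate of at least $3/\Delta'=3k'/\alpha$.
Each spike moves the next agent by $\alpha$, which forces $\alpha\le2\eps$.
The integral $\int_0^T(y_2'-k'x_2)\,dt$ is bounded in $T$.
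Averaging $\dot x_3=11-x_3-k'x_3+y_2'$ over $[0,T]$ and letting $T\to\infty$ therefore gives $7.4-\eps\le2k'\eps$.
Hence $k'\ge3.5/\eps$ and $3k'/\alpha\ge5\eps^{-2}$.
\hfill$\square$
\end{pf}

The same network satisfies Assumption~\ref{asm:smooth} with the analytic profile.
With $\Delta=\eps/\beta$ and $r=\lceil\log(1/\eps)\rceil$, Theorem~\ref{thm:upper} gives the same accuracy at an ultimate rate $O(\log^2(1/\eps))$, using $3r+8$ leaky integrators per agent.

This rate does not rely on the network coming to rest.
For instance, let $f_i(t,x)=-x+W_i\tanh(x)+\phi_i(t)$, with arbitrary matrices $W_i\in\R^{n\times n}$, componentwise $\tanh$, and finite sums of sinusoids $\phi_i$.
The function $\tanh$ is bounded and holomorphic in a strip around $\R$, so Assumptions~\ref{asm:lip}--\ref{asm:smooth} hold with the analytic profile.
The blended dynamics is a recurrent neural network with the averaged weights, and it may be multistable or oscillatory.
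By Theorem~\ref{thm:upper}, the agents ultimately realize it with disagreement and defect at most $\eps$, again at rate $O(\log^2(1/\eps))$.

\section{Conclusion}

The quadratic spike cost of the existing neuro-spike coupling is not forced by heterogeneity.
For globally Lipschitz agents on a strongly connected balanced graph with lossless links, threshold neurons with common linear filters track a contractive blended dynamics within $\eps$ at an ultimate rate $O(\Phi_M(\eps))$.
This ranges from $\eps^{-1}$ without additional smoothness to $\log^2(1/\eps)$ for analytic agents.
Among deterministic protocols, it is the optimal worst-case order of the bit rate for every smoothness profile.
For finite smoothness, it is also the optimal order of the event rate of causal protocols with arbitrary payloads.
The sharp dependence on the graph, and the cost of tolerating lost spikes or mismatched filters, remain open.

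\end{document}
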